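# The Sample Complexity of Certifying Optimality in Two-stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-stage stochastic linear or quadratic program has a sharp minimum, sampling methods can find that minimum exactly. This paper determines how many samples are needed to certify it. We consider tests that know a Lipschitz constant of the recourse and nothing about its growth. On every convex instance with that constant, a test must accept a nonoptimal decision with probability at most $\delta\le 1/16$. It must accept a sharp minimizer with probability at least one half. Let $n$ be the first-stage dimension, let $\kappa\ge 6$ bound the ratio of the Lipschitz constant to the Euclidean sharpness modulus, and let $\ell=\log(1/\delta)$. We show that the optimal worst-case sample size has order $\kappa n^{1/3}\ell^{2/3}+\kappa^2\ell$, up to a logarithmic factor in the second term only. If the recourse is accessed through at most $B$ subgradient calls, with $B$ above a fixed polynomial in $n,\kappa,\ell$, a further term $\kappa\ell\sqrt{n/\log B}$ is necessary and sufficient. Thus, for fixed $\kappa$ and $\delta$, finding the optimum takes $O(\log n)$ samples, certifying it takes $\Theta(n^{1/3})$, and certifying it with polynomially many calls takes $\Theta(\sqrt{n/\log n})$. The upper bounds come from an explicit stopping rule based on replications.

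## 1 Introduction

In two-stage stochastic programming (SP), a decision is fixed before the uncertainty is observed, and a recourse problem prices its consequences. The expected recourse cost can rarely be computed, so algorithms work with samples. Such an algorithm must produce a good decision, and it must also recognize when enough samples have been seen.

Liu and Sen [19] treat both tasks for stochastic decomposition (SD) [12] in two-stage stochastic quadratic programming. Their rate analysis assumes that the optimum is sharp, in which case sample average approximation (SAA) returns the exact optimum with probability tending to one exponentially fast. Their stopping rule bootstraps the optimality gap and is justified asymptotically. But sharpness is a property of the unknown distribution, and a stopping rule cannot take it for granted. We therefore ask how many samples it takes to certify a sharp optimum without assuming that it is sharp.

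### 1.1 Sampling methods and stopping rules

Finite exact convergence of SAA is due to Shapiro and Homem-de-Mello [24]. The usual sample size estimates rest on a covering argument and are linear in the dimension $n$ [23, Section 5.3]. For general convex problems, this dependence is unavoidable for SAA solutions, as shown by Feldman [8]; see also [6, 7]. Regularization removes it when an approximate solution suffices; see Liu and Tong [18] and the references there. None of these sample sizes tells a user who does not know the sharpness modulus that a given decision is exactly optimal.

Statistical tests of optimality go back to Higle and Sen [13]. The replication procedure of Mak, Morton and Wood [20] and the sequential procedure of Bayraksan and Morton [3] give asymptotically valid bounds on the optimality gap. Sen and Liu [22] combine replications through their grand mean. Finite-sample bounds are given by Lan, Nemirovski and Shapiro [16] and by Guigues, Juditsky and Nemirovski [10]. With $N$ samples these have width of order $N^{-1/2}$, so they never certify a gap of zero. For recent time-uniform stopping rules, see [1].

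### 1.2 Sample complexity and our contributions

We assume that the recourse is convex with a known Lipschitz constant $L$. The condition number of a minimum with sharpness modulus $\rho$ is $\kappa=L/\rho$. Let $N^*$ be the least sample size with which a test can accept such minima with probability one half, while accepting nonoptimal decisions with probability at most $\delta=e^{-\ell}$ on all instances. Our main result, Theorem 13, is that for $\kappa\ge6$ and $\delta\le1/16$, up to absolute constants,

$$\kappa n^{1/3}\ell^{2/3}+\kappa^2\ell\ \lesssim\ N^*\ \lesssim\ \kappa n^{1/3}\ell^{2/3}+\kappa^2\ell\log(n\ell).$$

The theorem also gives the trade-off between samples and subgradient calls. Table 1 summarizes the results.

**Table 1: Worst-case sample sizes for convex Lipschitz problems, with the Lipschitz constant, diameter, condition number and confidence level fixed**

| Task | Samples | Source |
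|---|---|---|
| Find a sharp optimum by SAA, covering bound | $O(n)$ | [23] |
| Find a sharp optimum by SAA | $O(\log n)$ | Proposition 6 |
| Certify a gap $\varepsilon>0$, without sharpness | $O(\varepsilon^{-2})$ | [10, 16] |
| Certify a sharp optimum exactly | $\Theta(n^{1/3})$ | Theorem 13(a) |
| The same, with polynomially many subgradient calls | $\Theta(\sqrt{n/\log n})$ | Theorem 13(b) |

The exponent $1/3$ comes from two scales. A sample of size $N$ may miss a scenario of probability $1/N$, and that scenario can change the slope of the objective by $L/N$. On the other hand, we show that for $\kappa^2\log(2n)\lesssim N\lesssim\kappa n$, the worst-case sharpness modulus of the SAA function has order $\rho\sqrt{N/(\kappa n)}$. The second scale overtakes the first when $N$ has order $\kappa n^{1/3}$.

Section 2 defines the problem. Section 3 gives the stopping rule and proves its validity, and Section 4 bounds its sample size. Section 5 proves the lower bounds and the main theorem. Section 6 discusses limitations and open questions.

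## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The support function of a set $K$ is $\sigma_K(u)=\sup_{k\in K}k^\top u$, and $\mathcal N_X(x)$ is the normal cone of $X$ at $x$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. The symbols $c_1,C_0,C_1,\dots$ denote positive absolute constants. Throughout, $0<\delta\le1/16$ and $\ell=\log(1/\delta)$.

### 2.1 Two-stage stochastic programs

We consider

$$f^*=\min_{x\in X}\ f(x),\qquad f(x)\triangleq q(x)+\mathbf E[h(x,\tilde\omega)],\qquad q(x)=\tfrac12x^\top Qx+c^\top x. \tag{1}$$

The principal example is linear or quadratic recourse,

$$h(x,\omega)=\min\{\tfrac12y^\top Py+d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\},\qquad P\succeq0.$$

Our upper bounds use only the following standing assumptions on the model.

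**(A1)** $X\subset\mathbb R^n$ is a nonempty polytope of diameter at most $\Delta>0$, and $Q\succeq0$.

**(A2)** For every $\omega$, the function $h(\cdot,\omega)$ is convex and $L$-Lipschitz on $\mathbb R^n$. For every $x$, the random variable $h(x,\tilde\omega)$ is integrable.

If $h$ is $L$-Lipschitz only on $X$, replace it by $\min_{x'\in X}\{h(x',\omega)+L\|x-x'\|\}$. This changes neither problem (1) nor the test in Table 2 below. Subgradient calls always refer to the function on $\mathbb R^n$.

The samples $\omega^1,\omega^2,\dots$ are independent copies of $\tilde\omega$. For a finite index set $I$, define

$$F_I(x)\triangleq q(x)+\frac1{|I|}\sum_{i\in I}h(x,\omega^i),\qquad S_I(x)\triangleq\partial F_I(x)+\mathcal N_X(x).$$

We write $F_N$ and $S_N$ when $I=[N]$. For $\hat x\in X$, the set $S_I(\hat x)$ is closed and convex, and

$$t\in S_I(\hat x)\iff F_I(x)-F_I(\hat x)\ge t^\top(x-\hat x)\quad\text{for all }x\in X. \tag{2}$$

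### 2.2 Certifying a decision

A *test* is given $X$, $q$, $L$ and a candidate $\hat x\in X$. It observes the complete second-stage problems of at most $N$ samples, may randomize, and decides whether to accept $\hat x$. We want it to accept when $\hat x$ is the point $x^*$ in the following condition.

**(B1)** There are $x^*\in X$ and $0<\rho\le L$ such that $f(x)\ge f(x^*)+\rho\|x-x^*\|$ for all $x\in X$. We put $\kappa=L/\rho$.

This is the sharpness assumption of [19]. It holds for some $\rho$ whenever $f$ is piecewise linear and has a unique minimizer on $X$.

**Definition 1.** *A test is $(\varepsilon,\delta)$-valid if it accepts with probability at most $\delta$ on every instance satisfying (A1), (A2) and $f(\hat x)>f^*+\varepsilon$. Let $N^*(n,\kappa,\delta)$ be the least $N$ such that, for all $X,q,L,\hat x$ in dimension $n$, some $(0,\delta)$-valid test with $N$ samples accepts with probability at least $1/2$ whenever (B1) holds with $x^*=\hat x$ and $\rho=L/\kappa$.*

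Decomposition methods learn about the recourse by solving subproblems. To model this, a *subgradient call* specifies a sample $i$, a point $x$ and a direction $u$. It returns $h(x,\omega^i)$ and a maximizer of $g^\top u$ over $g\in\partial h(x,\omega^i)$. An ordinary call is the case $u=0$. We define $N^*_B(n,\kappa,\delta)$ as in Definition 1, for tests that see the samples only through at most $B$ calls. Their guarantees must hold however the oracle breaks ties.

## 3 The Stopping Rule

### 3.1 Motivation underlying the rule

Suppose that some decision $x^\circ$ is better than $\hat x$, and consider the sampled cost difference between the two. If its variance is large, each replication has a constant probability of preferring $x^\circ$, so the replications are unlikely all to choose $\hat x$. If its variance is small, they may all choose $\hat x$, but their grand mean is unlikely to favor $\hat x$ by a substantial margin. The rule therefore checks both agreement and a margin.

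Agreement of independent batches is also the basis of the confidence regions in [15]. The fourth-moment estimate below is standard; see [11].

### 3.2 The agreement and margin test

We check the margin along finitely many directions. The following block construction is of the kind used to approximate radii of convex bodies [5].

**Lemma 2.** *For each $p\in[n]$ there is an explicit set $V_p$ of at most $n16^p$ unit vectors such that*

$$\max_{v\in V_p}v^\top u\ge\gamma_p\|u\|\quad\text{for all }u\in\mathbb R^n,\qquad\gamma_p\triangleq\tfrac12\sqrt{p/n}.$$

*Proof.* See Appendix A. □

**Table 2: Agreement and Margin Test**

> The inputs are a candidate $\hat x\in X$, a tolerance $\varepsilon\ge0$, and positive integers $M$, $m$ and $p\le n$. Put $N=Mm$ and $\tau=[2L/m-\varepsilon/\Delta]_+$.
>
> 1. **Replications:** Draw $N$ samples independently of $\hat x$. Split them into groups $I_1,\dots,I_M$ of size $m$.
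> 2. **Agreement:** Check that $\hat x$ minimizes $F_{I_j}$ over $X$ for every $j\in[M]$.
> 3. **Margin:** Check that $\hat x$ minimizes $F_N(x)-(\tau/\gamma_p)v^\top x$ over $X$ for every $v\in V_p$.
>
> Accept $\hat x$ if all checks succeed.

The candidate can come from any method, including SD. Each check is an ordinary sampled two-stage program, possibly with a modified first-stage cost vector. By Lemma 2, step 3 implies

$$F_N(x)-F_N(\hat x)\ge\tau\|x-\hat x\|\quad\text{for all }x\in X. \tag{3}$$

### 3.3 The validity of the rule

**Proposition 3** (Validity)**.** *Suppose that (A1) and (A2) hold and $f(\hat x)>f^*+\varepsilon$. The probability that step 2 succeeds and (3) holds is at most $(15/16)^M$. In particular, the test is $(\varepsilon,\delta)$-valid for $M\ge16\ell$, for all $m$ and $p$.*

*Proof.* Fix an optimal solution $x^\circ$, and put $r=\|x^\circ-\hat x\|\in(0,\Delta]$. Define

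$$H_i=h(x^\circ,\omega^i)-h(\hat x,\omega^i),\qquad Y_i=\frac{H_i-\mathbf EH_i}{2Lr}.$$

The $Y_i$ are independent and centered, with $|Y_i|\le1$. The sum over replication $j$ is

$$U_j\triangleq\sum_{i\in I_j}Y_i=\frac m{2Lr}\big(F_{I_j}(x^\circ)-F_{I_j}(\hat x)+f(\hat x)-f^*\big).$$

Agreement implies $U_j>0$ for every $j$. Inequality (3) implies

$$\sum_{j=1}^MU_j\ge\frac N{2L}\Big(\tau+\frac\varepsilon\Delta\Big)\ge M.$$

Let $\nu=\mathbf EU_1^2$. If $\nu\le1$, Bernstein's inequality gives

$$\mathbb P\Big(\sum_{i=1}^NY_i\ge M\Big)\le\exp\Big(-\frac{M^2}{2(M\nu+M/3)}\Big)\le e^{-3M/8}\le(15/16)^M.$$

If $\nu>1$, then $\mathbf EU_1^4\le3\nu^2+\nu\le4\nu^2$. Hölder's inequality gives $\mathbf E|U_1|\ge\nu^{3/2}/(\mathbf EU_1^4)^{1/2}\ge\sqrt\nu/2$. Since $U_1$ is centered,

$$\sqrt\nu/4\le\mathbf E[-U_1]_+\le\sqrt{\nu\,\mathbb P(U_1<0)}.$$

Hence $\mathbb P(U_1<0)\ge1/16$, and all the $U_j$ are positive with probability at most $(15/16)^M$. □

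## 4 Sample Size of the Stopping Rule

To show that the test accepts $x^*$, we must place the tilts of step 3 inside $S_N(x^*)$. We need this for $N$ far below $n$, where covering the sphere is too expensive. We first separate each sample into a centered linear term and a convex set containing the origin. We then use the sets from each half of the sample to cancel the linear terms from the other half.

The separation follows an idea of Carmon, Livni and Yehudayoff [7].

**Lemma 4.** *Suppose that (A1), (A2) and (B1) hold. There are a random vector $\zeta(\omega)$ and a random compact convex set $K(\omega)$ such that:*

*(a) $\mathbf E\zeta=0$ and $\|\zeta\|\le2L$;*

*(b) $0\in K\subseteq5L\mathbb B$, and $\mathbf E\sigma_K(u)\ge\rho\|u\|$ for every $u$;*

*(c) $\zeta(\omega)+K(\omega)\subseteq\nabla q(x^*)+\partial h(x^*,\omega)+\mathcal N_X(x^*)$.*

*Proof.* See Appendix A. □

The next lemma chooses one point from each set so that the sum approaches a prescribed vector. Reducing a residual with fresh samples in order to build a dual certificate is the idea of Gross's golfing scheme [9]. Here the residual never increases. As a result, the exponent of the failure probability is linear in $\rho/G$, which is needed for the optimal dependence on $\kappa$.

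**Lemma 5.** *Let $K_1,\dots,K_m$ be independent random compact convex sets with $0\in K_i\subseteq G\mathbb B$ and $\mathbf E\sigma_{K_i}(u)\ge\rho\|u\|$ for all $u$, where $\rho>0$. Fix $z$ with $\|z\|\le m\rho/16$. With probability at least $1-\exp(-m\rho/(16G))$,*

$$\operatorname{dist}\Big(z,\sum_{i=1}^mK_i\Big)\le\|z\|\exp\Big(-\frac{m\rho^2}{32G^2}\Big).$$

*Proof.* We may assume $z\ne0$. Put $a=2G^2/\rho$, so that $a\ge2G$, and let $r_0=z$. Write $s_i=\|r_i\|$.

At step $i$, let $u=r_{i-1}/s_{i-1}$, and let $k_i$ be the least-norm maximizer of $k^\top u$ over $K_i$. If $k_i^\top u\ge\rho/2$, set

$$y_i=k_i^\top u,\qquad\lambda_i=\frac{s_{i-1}}{s_{i-1}+a}.$$

Otherwise set $y_i=\lambda_i=0$. Define $r_i=r_{i-1}-\lambda_ik_i$. Since $\lambda_ik_i\in K_i$, it suffices to bound $s_m$. Also $\lambda_iG\le s_{i-1}/2$, so no residual vanishes.

Suppose $y_i>0$, and write $s=s_{i-1}$. Then $\lambda_iG^2\le s\rho/2\le sy_i$. Consequently,

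$$s_i^2\le s^2-2\lambda_isy_i+\lambda_i^2G^2\le s^2-\lambda_isy_i\le(s-\lambda_iy_i/2)^2.$$

The function $\Psi(s)=s+a\log s$ is increasing and concave, and $\Psi'(s_{i-1})=1/\lambda_i$. Hence

$$\Psi(s_i)\le\Psi(s_{i-1})-y_i/2. \tag{4}$$

This also holds when $y_i=0$.

The direction $u$ depends only on $K_1,\dots,K_{i-1}$. Given these sets, $y_i\in[0,G]$ therefore has mean at least $\rho/2$. The inequality $e^{-t}\le1-(1-e^{-1})t$ on $[0,1]$ and Markov's inequality give

$$\mathbb P\Big(\sum_iy_i\le\frac{m\rho}4\Big)\le\exp\Big(\frac{m\rho}{4G}-(1-e^{-1})\frac{m\rho}{2G}\Big)\le\exp\Big(-\frac{m\rho}{16G}\Big).$$

Outside this event, summing (4) yields $a\log(s_m/\|z\|)\le\|z\|-m\rho/8\le-m\rho/16$. □

**Proposition 6** (Sharpness of the SAA function)**.** *Suppose that (A1), (A2) and (B1) hold. Let $p\in[n]$ and $N\ge C_1(\kappa^2\log(2n)+\kappa p)$. With probability at least $1-5\exp(-c_1N/\kappa^2)$,*

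$$S_N(x^*)\supseteq\frac\rho{96}\operatorname{conv}V_p\supseteq\frac{\rho\gamma_p}{96}\mathbb B. \tag{5}$$

*Proof.* Let $(\zeta_i,K_i)$ be the objects of Lemma 4 for sample $i$. Split $[N]$ into sets $I$ and $I'$, each of size at least $N/3$. Put $Z=\sum_{i\in I}\zeta_i$ and $Z'=\sum_{i\in I'}\zeta_i$.

A sum of at most $N$ independent centered vectors of norm at most $b$ has norm at least $t$ with probability at most $2\exp(-t^2/(2Nb^2))$ [21, Theorem 3.5]. Thus

$$\|Z\|,\ \|Z'\|\le N\rho/96, \tag{6}$$

except with probability $4\exp(-N/(8\cdot96^2\kappa^2))$.

Fix $v\in V_p$ and condition on the samples in $I$. If $\|Z\|\le N\rho/96$, the vector $z=(N\rho/96)v-Z$ satisfies $\|z\|\le N\rho/48\le|I'|\rho/16$. Apply Lemma 5 to $z$ and the sets $(K_i)_{i\in I'}$, with $G=5L$. Do the same with $I$ and $I'$ exchanged. By a union bound, the probability that (6) holds and one of these $2|V_p|$ applications fails is at most

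$$2n16^p\exp(-N/(240\kappa))\le\exp(-N/(480\kappa)),$$

provided that $C_1$ is large enough.

On the remaining event, add the two approximations. For each $v\in V_p$ we obtain points $k_i\in K_i$ with

$$\Big\|\frac1N\sum_{i=1}^N(\zeta_i+k_i)-\frac\rho{48}v\Big\|\le\frac\rho{24}\exp\Big(-\frac N{2400\kappa^2}\Big)\le\frac{\rho\gamma_p}{96}.$$

The last inequality uses $N\ge C_1\kappa^2\log(2n)$. By Lemma 4(c), the average on the left belongs to $S_N(x^*)$. Hence, for every $u$,

$$\sigma_{S_N(x^*)}(u)\ge\frac\rho{48}\max_{v\in V_p}v^\top u-\frac{\rho\gamma_p}{96}\|u\|\ge\frac\rho{96}\max_{v\in V_p}v^\top u.$$

Since $S_N(x^*)$ is closed and convex, this gives the first inclusion. Lemma 2 gives the second. □

Taking $p=1$ in (5) and using (2), we see that $x^*$ is the unique SAA solution, with high probability, after $O(\kappa^2\log(2n))$ samples. Taking $p$ as large as permitted shows that the SAA function then has sharpness modulus at least a constant times

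$$\rho\min\big\{1,\sqrt{N/(\kappa n)}\big\}. \tag{7}$$

**Theorem 7** (Sample size of the test)**.** *Suppose that (A1), (A2) and (B1) hold, $\hat x=x^*$, and $\beta\in(0,1)$. The test accepts with probability at least $1-\beta$ if $m\ge C_2\kappa^2\log(2nM/\beta)$ and either*

$$m\ge C_2\kappa\big(\sqrt{n/p}+p/M\big)\qquad\text{or}\qquad m\varepsilon\ge2L\Delta. \tag{8}$$

*In particular, take $M=\lceil16\ell\rceil$ and $p=p^*\triangleq\min\{n,\lceil(nM^2)^{1/3}\rceil\}$. The test is then $(\varepsilon,\delta)$-valid, and it accepts $x^*$ with probability at least $7/8$ for a sample size*

$$N\lesssim\kappa^2\ell\log(n\ell)+\min\big\{\kappa n^{1/3}\ell^{2/3},\ L\Delta\ell/\varepsilon\big\}. \tag{9}$$

*For $\varepsilon=0$, the minimum is its first entry.*

*Proof.* Apply Proposition 6 with $p=1$ to each replication. Agreement fails with probability at most $5M\exp(-c_1m/\kappa^2)$. If $m\varepsilon\ge2L\Delta$, then $\tau=0$, and agreement implies step 3.

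Otherwise, the first condition in (8) lets us apply Proposition 6 to all $N=Mm$ samples with the given $p$. For $C_2\ge768$ it also gives

$$\frac{2\tau}{\gamma_p}\le\frac{8L}m\sqrt{\frac np}\le\frac\rho{96}. \tag{10}$$

On the event (5), the convex set $S_N(x^*)$ contains $0$ and $(\rho/96)v$, and hence $(\tau/\gamma_p)v$, for every $v\in V_p$. Step 3 follows from (2). The total failure probability is at most $5(M+1)\exp(-c_1m/\kappa^2)\le\beta$.

Finally, $\sqrt{n/p^*}+p^*/M\lesssim(n/M)^{1/3}+1$. Choosing the least admissible $m$ gives (9), and Proposition 3 gives validity. □

The rule can be run without a candidate and without knowing $\kappa$. In round $k=1,2,\dots$, put

$$m_k=2^k,\qquad M_k=\lceil16\log(k(k+1)/\delta)\rceil.$$

Obtain a candidate from a fresh SAA with $m_k$ samples. Test it with $\varepsilon=0$, $m=m_k$, $M=M_k$ and $p=p^*$. Stop at the first acceptance.

**Corollary 8** (Sequential rule)**.** *Under (A1) and (A2), this procedure returns a nonoptimal decision with probability at most $\delta$. If (B1) also holds, then with probability at least $3/4$ it stops within*

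$$O\big(\kappa n^{1/3}\bar\ell^{\,2/3}+\kappa^2\bar\ell\log(n\bar\ell)\big)$$

*samples, where $\bar\ell=\ell+\log\log(16n\kappa)$.*

*Proof.* By Proposition 3, round $k$ errs with probability at most $\delta/(k(k+1))$, and these bounds sum to $\delta$.

Let $k^*$ be the first round satisfying the conditions of Theorem 7 with $\beta=1/8$. Then $k^*\lesssim\log(n\kappa\ell)$, so $M_{k^*}\lesssim\bar\ell$. In that round the candidate equals $x^*$ with probability at least $7/8$, by Proposition 6. It is then accepted with probability at least $7/8$. The rounds up to $k^*$ use at most $2m_{k^*}(M_{k^*}+1)$ samples. Minimality of $k^*$ and $M_k\le2M_{k-1}$ give the bound. □

The parameter $p$ also controls the computational cost.

**Lemma 9.** *For $\varepsilon=0$, there is a version of the test that uses $O(n^2N^316^p)$ subgradient calls and has the same validity and acceptance guarantees.*

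*Proof.* See Appendix A. □

## 5 Lower Bounds for All Stopping Rules

In the two main constructions of this section,

$$X=[-n^{-1/2},n^{-1/2}]^n,\qquad q=0,\qquad\hat x=0,\qquad L=1,\qquad\Delta=2.$$

Fix a polyhedral norm $\varphi$ with $\|x\|/2\le\varphi(x)\le\|x\|$. It can be chosen as the value function of a linear program of size polynomial in $n$ [4].

The first construction hides a nearly flat direction among exponentially many directions, as Feldman does in [8]. The new requirement is that the expected cost must remain sharp in every direction. The following lemma provides this.

**Lemma 10.** *Let $J\ge2$ and $\eta\ge C_0\sqrt{(\log J)/n}$. There is a matrix $W$ whose columns $w_1,\dots,w_J$ are vertices of $X$ with the following property. For $A\subseteq[J]$, define*

$$b_A(x)=\min\{\varphi(x-Wz)+\eta\|z\|_1:\ z_j=0\text{ for }j\notin A\}.$$

*Each $b_A$ is convex and $1$-Lipschitz, with $b_A(0)=0$ and $b_A(w_j)\le\eta$ for $j\in A$. If $A$ is a uniformly random subset of $[J]$, then $\mathbf Eb_A(x)\ge\|x\|/6$ for all $x$.*

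*Proof.* We use the matrix deviation inequality [17]. For an $n\times J$ matrix $R$ of independent uniform signs and a bounded set $T\subset\mathbb R^J$, it states that

$$\mathbf E\sup_{z\in T}\big|\|Rz\|-\sqrt n\|z\|\big|\lesssim\mathbf E\sup_{z\in T}|g^\top z|,$$

where $g$ is standard Gaussian. For the $\ell_1$ unit ball, the right side is at most $\sqrt{2\log(2J)}$. Thus some realization $W=R/\sqrt n$ satisfies

$$\big|\|Wz\|-\|z\|\big|\le\eta\|z\|_1\quad\text{for all }z\in\mathbb R^J. \tag{11}$$

The properties of an individual $b_A$ follow from its definition. To bound the expectation, let $z$ and $z'$ attain $b_A(x)$ and $b_{A^c}(x)$, and put

$$\alpha=\|x-Wz\|+\eta\|z\|_1\le2b_A(x),\qquad\alpha'=\|x-Wz'\|+\eta\|z'\|_1\le2b_{A^c}(x).$$

The supports of $z$ and $z'$ are disjoint, so (11) gives

$$\|z\|\le\|z-z'\|\le\|W(z-z')\|+\eta\|z\|_1+\eta\|z'\|_1\le\alpha+\alpha'.$$

A second use of (11) gives

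$$\|x\|\le\|x-Wz\|+\|z\|+\eta\|z\|_1\le2\alpha+\alpha'\le4b_A(x)+2b_{A^c}(x).$$

Since $A$ and $A^c$ have the same distribution, taking expectations completes the proof. □

We now add a rare scenario that turns a nearly flat direction into a descent direction. This use of an unobserved event goes back to Bahadur and Savage [2].

**Proposition 11** (Lower bound with full information)**.** *Let $\kappa\ge6$, $n\ge C_3\ell$ and $0\le\varepsilon\le1/4$. There is a finite-scenario two-stage linear program with fixed recourse, satisfying (B1) with $x^*=0$ and $\rho=1/\kappa$, on which every $(\varepsilon,\delta)$-valid test that accepts with probability at least $1/2$ needs*

$$N\gtrsim\min\{\kappa n^{1/3}\ell^{2/3},\ \ell/\varepsilon\}.$$

*Proof.* Put

$$t=n^{1/3}\ell^{2/3},\qquad J=\lceil16e^t\rceil,\qquad\theta=6/\kappa,\qquad\eta=C_0\sqrt{3t/n}=\sqrt3\,C_0\,\ell/t.$$

Since $\log J\le3t$, Lemma 10 applies. For $C_3$ large we have $\eta\le1/8$, so $\pi\triangleq2\theta\eta+\varepsilon\le1/2$. Consider the following distributions of the recourse function.

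- Under $P_0$, it is $b_A$ with probability $\theta$, where $A$ is uniform. Otherwise it is zero.
- Under $P_j'$, it is drawn in the same way, except that $A$ is conditioned to contain $j$.
- Under $P_j$, it is $-w_j^\top x$ with probability $\pi$. Otherwise it is drawn from $P_j'$.

On $X$, all these functions are values of one linear program with fixed recourse:

$$\min_{z,s}\{\varphi(\chi x-Wz)+\eta\|z\|_1+s:\ s=-w^\top x,\ |z_j|\le\xi_j\text{ for }j\in[J]\}.$$

The scenario $(\chi,\xi,w)$ is $(1,\mathbf 1_A/\eta,0)$, $(0,0,0)$ or $(0,0,w_j)$, respectively. The bounds $1/\eta$ do not change $b_A$ on $X$, because an optimal $z$ has $\eta\|z\|_1\le\varphi(x)\le1$. The test may observe all of these data.

By Lemma 10, $P_0$ satisfies (B1) with $\rho=\theta/6=1/\kappa$. Under $P_j$, we have $f(0)=0$ and $f(w_j)\le\theta\eta-\pi<-\varepsilon$. A valid test therefore accepts under $P_j$ with probability at most $\delta$.

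If $N>t/\theta$, the conclusion holds. Suppose $N\le t/\theta$. Let $e_{ij}=0$ if sample $i$ is the zero scenario. Otherwise let $e_{ij}=1$ if its set $A$ contains $j$, and $e_{ij}=-1$ if not. The likelihood ratio of $N$ samples from $P_j'$ with respect to $N$ samples from $P_0$ is

$$\Lambda_j=\prod_{i=1}^N(1+e_{ij}).$$

Under $P_0$,

$$\mathbf E\Lambda_j=1,\qquad\mathbf E\Lambda_j\Lambda_k=1\ \ (j\ne k),\qquad\mathbf E\Lambda_j^2=(1+\theta)^N\le e^t.$$

Thus $\Lambda=J^{-1}\sum_j\Lambda_j$ has variance at most $1/16$, and $\mathbf E|\Lambda-1|\le1/4$. It follows that the test accepts with probability at least $1/4$ under some $P_j'$. Under $P_j$, the rare scenario is absent with probability $(1-\pi)^N$. Hence

$$\delta\ge\tfrac14(1-\pi)^N\ge\tfrac14e^{-2\pi N},\qquad\text{and so}\qquad N\ge\frac\ell{4\pi}. \tag{12}$$

Here we used $\pi\le1/2$ and $\delta\le1/16$. Since $\pi\lesssim\ell/(\kappa t)+\varepsilon$, the result follows. □

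The construction also shows that (7) cannot be improved. For $\kappa\le N\le\kappa n$, take $J=\lceil16e^{\theta N}\rceil$ and $\eta=C_0\sqrt{(\log J)/n}$. Under $P_0$, Chebyshev's and Markov's inequalities show that, with probability at least $1/2$, both $\Lambda>0$ and at most $4\theta N$ samples are nonzero. Some $j$ then belongs to every sampled set, and

$$F_N(w_j)-F_N(0)\le4\theta\eta\lesssim\rho\sqrt{N/(\kappa n)}.$$

With a limited number of calls, a single hidden direction suffices. The argument adapts the oracle lower bound for approximating radii in [5].

**Proposition 12** (Lower bound with subgradient calls)**.** *Let $\kappa\ge6$, $B\ge1$ and $\log(4B)\le n/32$. Then*

$$N_B^*(n,\kappa,\delta)\gtrsim\kappa\ell\sqrt{n/\log(4B)}.$$

*The bound holds already for second-stage linear programs of size polynomial in $n$ with at most three scenarios.*

*Proof.* Put $\theta=2/\kappa$, $\eta=\sqrt{2\log(4B)/n}\le1/4$ and $\pi=2\theta\eta\le1/2$. Under $P_0$, let the recourse be $\varphi$ with probability $\theta$ and zero otherwise. Then (B1) holds with $\rho=1/\kappa$. Write $\varphi=\sigma_\Pi$ for a polytope $\Pi\subseteq\mathbb B$, and fix a deterministic oracle for $\varphi$.

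For a vertex $w$ of $X$, linear programming duality gives

$$\varphi_w(x)\triangleq\min_{z\ge0}\{\varphi(x-zw)+\eta z\}=\max\{g^\top x:\ g\in\Pi,\ g^\top w\le\eta\}.$$

Under $P_w$, the recourse is $-w^\top x$ with probability $\pi$. Otherwise it is drawn from $P_0$, with $\varphi_w$ in place of $\varphi$. Then $f(w)\le\theta\eta-\pi<0$, so the origin is not optimal.

Suppose that the oracle for $\varphi$ returns $g$ at $x$, and that $g^\top w\le\eta$. Then $\varphi_w(x)=\varphi(x)$ and $g\in\partial\varphi_w(x)\subseteq\partial\varphi(x)$. The same answer is therefore admissible for $\varphi_w$. We let the oracle for $\varphi_w$ return it in all such cases.

Choose $w$ uniformly among the vertices, independently of a run under $P_0$. By Hoeffding's inequality, the probability that this run receives some $g$ with $g^\top w>\eta$ is at most $Be^{-n\eta^2/2}=1/4$. Couple it with a run under $P_w$ by independently replacing each sample by the rare scenario with probability $\pi$. If no replacement and no such answer occurs, the two runs coincide.

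Consequently, a test that accepts under $P_0$ with probability at least $1/2$ accepts under some $P_w$ with probability at least $(1-\pi)^N/4$. As in (12), $N\ge\ell/(4\pi)=\kappa\ell/(16\eta)$. □

For $\varepsilon=0$, both propositions remain true after adding any convex term $\frac12x^\top Qx$ to the first stage. Such a term is nonnegative and does not change directional derivatives at the origin. The lower bounds thus also cover the positive definite first stage of [19].

**Theorem 13** (Sample complexity of certification)**.** *Let $n\ge1$, $\kappa\ge6$ and $\delta\le1/16$.*

*(a) With full information about the samples,*

$$\kappa n^{1/3}\ell^{2/3}+\kappa^2\ell\ \lesssim\ N^*(n,\kappa,\delta)\ \lesssim\ \kappa n^{1/3}\ell^{2/3}+\kappa^2\ell\log(n\ell).$$

*(b) If $B\ge(n\kappa\ell)^{C_4}$, the same bounds hold for $N_B^*(n,\kappa,\delta)$ after adding $\kappa\ell\sqrt{n/\log B}$ to both the lower and the upper bound.*

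*Proof.* We first record the standard two-point bound. Take $X=[0,1]\times\{0\}^{n-1}$, $q=0$, $\hat x=0$ and $h=\pm x_1$. If the positive sign has probability $(1+1/\kappa)/2$, the origin is sharp with $\rho=1/\kappa$. If it has probability $(1-1/\kappa)/2$, the origin is not optimal. The relative entropy between these laws is at most $3/\kappa^2$. Applying the data processing inequality to the acceptance event gives

$$3N/\kappa^2\ge\ell/2-\log2\ge\ell/4.$$

Hence $N^*\gtrsim\kappa^2\ell$.

For $n\ge C_3\ell$, Proposition 11 supplies the other term of the lower bound in (a). For $n<C_3\ell$, that term is $O(\kappa\ell)$ and is already covered. The upper bound in (a) is Theorem 7.

Subgradient calls can be simulated with full information, so $N_B^*\ge N^*$. Proposition 12 supplies the additional lower bound in (b) when $\log(4B)\le n/32$. Otherwise the additional term is again $O(\kappa\ell)$.

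For the upper bound in (b), use Lemma 9 with $M=\lceil16\ell\rceil$ and $p=\min\{p^*,\lfloor(\log B)/6\rfloor\}$. Theorem 7 gives the stated sample size, which is bounded by a fixed polynomial in $n\kappa\ell$. Since $16^p\le\sqrt B$, the number of calls is at most $B$ when $C_4$ is large enough. □

## 6 Conclusion and Further Directions

For convex recourse with a known Lipschitz constant, a sharp optimum can be certified exactly from a finite sample, without assuming sharpness in advance. For fixed condition number and confidence, the worst-case cost has order $n^{1/3}$, although $O(\log n)$ samples already find the optimum. Restricting the test to polynomially many subgradient calls raises the cost to order $\sqrt{n/\log n}$. One rule attains both rates, with different sets of tilts.

Several questions remain. The term $\kappa^2\ell$ is determined only up to a logarithmic factor, and we have not optimized the constants. The instance in Proposition 11 has exponentially many second-stage variables in $n^{1/3}\ell^{2/3}$. We do not know whether its lower bound persists for second-stage programs of polynomial size. Proposition 12 does use programs of polynomial size, but it is an oracle bound and does not restrict algorithms that inspect the recourse matrix. Finally, our acceptance guarantee needs the candidate to equal $x^*$. It would be useful to know when the dual solutions stored by SD suffice to produce that candidate and to verify its margin.

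## A Proofs of Lemmas

**Proof of Lemma 2.** Partition the coordinates into $\lceil n/p\rceil\le2n/p$ blocks of size at most $p$. Let $V_p$ consist of the vectors $z/\|z\|$, where $z$ is a nonzero integer vector supported in one block and $\|z\|_1\le2p$. There are at most $n$ blocks, and each contributes at most $2^p\binom{3p}p\le16^p$ vectors.

Given $u\ne0$, its restriction $u'$ to some block has norm at least $\|u\|\sqrt{p/(2n)}$. Round $\sqrt p\,u'/\|u'\|$ coordinatewise to a nearest integer vector $z$. The error has norm at most $\sqrt p/2$, and $\|z\|_1\le3p/2$. Thus $z\ne0$, and its angle with $u'$ is at most $30^\circ$. It follows that $z^\top u/\|z\|\ge(\sqrt3/2)\|u'\|\ge\gamma_p\|u\|$. □

**Proof of Lemma 4.** Let $H(x)=\mathbf Eh(x,\tilde\omega)$. For finite convex integrands, $\partial H(x^*)$ is the set of expectations of measurable selections of $\partial h(x^*,\omega)$ [23, Theorem 7.47]. By dominated convergence of difference quotients, its support function is $\mathbf E\sigma_{\partial h(x^*,\tilde\omega)}$.

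Condition (B1) implies

$$\rho\mathbb B\subseteq\nabla q(x^*)+\mathcal N_X(x^*)+\partial H(x^*).$$

Put $T=(\nabla q(x^*)+\mathcal N_X(x^*))\cap2L\mathbb B$. Since $\rho\le L$ and $\partial H(x^*)\subseteq L\mathbb B$, we still have $\rho\mathbb B\subseteq T+\partial H(x^*)$. In particular, there is a measurable selection $g(\omega)\in\partial h(x^*,\omega)$ with $-\mathbf Eg\in T$. Define

$$\zeta(\omega)=g(\omega)-\mathbf Eg,\qquad K(\omega)=T+\partial h(x^*,\omega)-\zeta(\omega).$$

Statements (a) and (c) are immediate. The set $K$ contains $-\mathbf Eg+g-\zeta=0$ and lies in $5L\mathbb B$. Finally, $\mathbf E\sigma_K(u)=\sigma_T(u)+\sigma_{\partial H(x^*)}(u)\ge\rho\|u\|$. □

**Proof of Lemma 9.** We describe a check with parameters $(I,p,s)$, where $s>0$. Put $\Gamma=|I|^{-1}\sum_{i\in I}\partial h(\hat x,\omega^i)$. For each $v\in V_p$, apply the Frank–Wolfe method to

$$\min_{g\in\Gamma}\ \tfrac12\operatorname{dist}\big(sv-\nabla q(\hat x)-g,\ \mathcal N_X(\hat x)\big)^2.$$

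The objective is convex with a $1$-Lipschitz gradient, and $\Gamma$ has diameter at most $2L$. After $k\ge1$ iterations, the objective error is therefore at most $8L^2/(k+2)$ [14, Theorem 1]. Each iteration optimizes a linear function over $\Gamma$, which takes $|I|$ calls.

Run $\lceil64L^2/(s\gamma_p)^2\rceil$ iterations for each $v$, and pass if every final distance is at most $s\gamma_p/2$. If $sV_p\subseteq S_I(\hat x)$, all the optimal values are zero, so the check passes. Conversely, passing gives a point of $S_I(\hat x)$ within $s\gamma_p/2$ of each $sv$. By (2) and Lemma 2,

$$F_I(x)-F_I(\hat x)\ge\tfrac12s\gamma_p\|x-\hat x\|\quad\text{for all }x\in X.$$

Replace step 2 of the test by the checks $(I_j,1,L/m)$ for $j\in[M]$. Replace step 3 by the check $([N],p,2\tau/\gamma_p)$, where $\tau=2L/m$. Passing all checks implies agreement and (3), so Proposition 3 applies.

Under the conditions of Theorem 7, we have $L/m\le\rho/96$ and (10). Hence all checks pass on the events used in its proof. The first checks take $O(nm^2)$ iterations for each of $O(n)$ directions. The last takes $O(m^2)$ iterations for each of at most $n16^p$ directions. The total number of calls is $O(n^2N^316^p)$. □
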